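# Approximating Positive Linear Programs with k Violating Rows in Õ(√k) Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the parallel time of an extended positive linear program by the number of its violations. Consider a system of size $N$ with any number of packing and covering constraints and $k$ further constraints of arbitrary sign, in which the packing constraints bound every variable. We give a deterministic algorithm that either detects infeasibility, or satisfies the packing and covering constraints within a factor $1\pm\varepsilon$ and the $k$ further constraints, once normalized, within an additive $\gamma$. On a PRAM with real arithmetic it uses polynomial work and time $\sqrt k\,(\varepsilon^{-1}\log(N/\gamma))^{O(1)}$.

## 1 Introduction

An approximation algorithm that rounds a linear relaxation can run in parallel only if the relaxation can be solved in parallel. Positive linear programs (PLP) can be approximated in polylogarithmic time, as Luby and Nisan showed [11]. Young [14] extended this to mixtures of packing and covering constraints, and the dependence on the accuracy has since been improved [12, 5].

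Efraimidis and Spirakis [6] proposed extended positive linear programs (ePLP), in which some constraints violate the PLP syntax. They showed that one violation already makes approximation P-hard if all constraints must hold exactly. Their Lagrangian Search Method therefore lets constraints fail by a small constant factor.

We ask how the parallel time grows with the *number* of violations. We allow the positive constraints the usual relative error $\varepsilon$, but require the $k$ violating constraints to hold to high accuracy $\gamma$ (Figure 1).

$$
\begin{array}{lll}
\text{find } x\ge 0 \text{ with} & Px\le \mathbf 1 & \text{(packing rows)}\\
& Cx\ge \mathbf 1 & \text{(covering rows)}\\
& Ex=g & (k\text{ violating rows})
\end{array}
$$

**Fig. 1.** An ePLP with $k$ violations. The matrices $P$ and $C$ are non-negative, with $m$ rows in total and $n$ columns. The signs in $E$ and $g$ are arbitrary.

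Three standard approaches apply.

- Dualizing the violations and running a cutting-plane method [13] gives a bound of $\tilde O(k)$ successive oracle calls.
- Parallel methods for non-smooth convex optimization [1] have a better dependence on the dimension, but a polynomial dependence on $1/\gamma$.
- The interior point method of Lee and Sidford [10] takes $\tilde O(\sqrt{\text{rank}})$ iterations. The rank counts the positive rows too, so it can be of order $n$ when $k=1$.

We show that **only the violations need to be counted under the square root**. For constant $\varepsilon$ and inverse-polynomial $\gamma$, the time is $\sqrt k$ times a polylogarithm. To our knowledge, no earlier bound is both sublinear in $k$ and polylogarithmic in $m$, $n$ and $1/\gamma$.

The algorithm follows a path in the space of the $k$ Lagrange multipliers. The obstacle is that the Lagrangian contains a whole packing program, so it is not a sum of one-dimensional terms as in [10]. We smooth it so that it lies between two such sums, which touch it at any chosen point (Section 3). We then optimize the multipliers together with an ellipsoid around them. The two sums give quadratic growth at each point of the path, and this is enough to follow it (Section 4).

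Several ingredients are borrowed. Optimizing an ellipsoid against a log-determinant comes from inscribed-ellipsoid and volumetric methods [9, 13], and our ellipsoid plays the role of the weights in [10]. The convex triangular parametrization is used in Gaussian variational inference [2]. Power objectives are familiar from fair packing [4] and from market dynamics, where they give linear convergence [3]. The one-sided invariant in Lemma 2 follows an idea used to compute Lewis weights [7].

## 2 Extended PLP with k Violations

We assume that every column of $P$ is nonzero, and scale the variables so that its largest entry is $1$. We then scale the violating rows so that all entries of $E$ and $g$ lie in $[-1,1]$. Such an ePLP is *normalized*. The entries of $C$ may have any magnitude.

Let $k\ge1$, $N=m+n+k$ and $\varepsilon,\gamma\in(0,1/2)$. Time is measured on a PRAM with unit-cost real arithmetic, including $\exp$ and $\ln$. Polynomial work means polynomial in $N$, $1/\varepsilon$ and $\log(1/\gamma)$. The Euclidean norm is $|\cdot|$.

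**Theorem 1.** *Given a normalized ePLP, a deterministic algorithm with polynomial work and time $\sqrt k\,(\varepsilon^{-1}\log(N/\gamma))^{O(1)}$ either correctly reports infeasibility or finds $x\ge0$ with*
$$Px\le(1+\varepsilon)\mathbf 1,\qquad Cx\ge(1-\varepsilon)\mathbf 1,\qquad |Ex-g|\le\gamma .$$

If $P=I$ and one equation is $\mathbf 1^Tx=1$, the problem is a general linear program over the simplex. A smaller exponent of $k$ would therefore also improve the bound of [10] for such programs. We have not tried to optimize the other exponents, which are large.

Most of the work goes into the case without covering rows.

**Theorem 2.** *For a normalized ePLP without covering rows, within the same bounds one can find either*

1. *$x\ge0$ with $Px\le(1+\varepsilon)\mathbf 1$ and $|Ex-g|\le\gamma$, or*
2. *$\lambda\in\mathbb R^k$ and $y\ge0$ with $P^Ty\ge E^T\lambda$ and $\mathbf 1^Ty<g^T\lambda$.*

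We use two published results.

- **Covering programs [11, 14].** For non-negative data, a feasible solution of $\min\{\mathbf 1^Ty: P^Ty\ge u,\ y\ge0\}$ within a factor $1+\delta$ of optimal can be found deterministically, with polynomial work, in time $(\delta^{-1}\log N)^{O(1)}$.
- **Hedge [8].** Against any $T$ adaptively chosen gain (or loss) vectors in $[0,1]^d$, the multiplicative weights rule plays strictly positive distributions and has average regret $O(\sqrt{(\log d)/T})$.

## 3 The Smoothed Lagrangian

Let $M=\max\{N,2/\varepsilon,1/\gamma,M_0\}$, and set
$$p=\lceil c_0\varepsilon^{-1}\ln M\rceil,\qquad \alpha=1-\frac1p,\qquad \kappa=\frac{p}{p-\alpha}.$$
Here $c_0$ and then $M_0$ are sufficiently large absolute constants. In particular $2\le p\le M^2$ and $1+\frac1{2p}\le\kappa\le\frac43$. Exponents hidden in $M^{O(1)}$ never depend on $c_0$.

For $u>0$, we replace the packing program $\max\{u^Tx:Px\le\mathbf 1,\ x\ge0\}$ by
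$$G(u)=\max_{z\ge0}J_u(z),\qquad J_u(z)=\sum_ju_jz_j^\alpha-\Phi(z),\qquad \Phi(z)=\frac\alpha p\sum_i(Pz)_i^p .$$
The function $G$ is convex and nondecreasing, and its maximum is attained at some $z>0$.

For $z>0$ put $\pi_j=\sum_iP_{ij}(Pz)_i^{p-1}$ and $w_j=z_j\pi_j$. Then $\sum_jw_j=\sum_i(Pz)_i^p$. Every column of $P$ contains a $1$, so $w_j\ge z_j^p$. It follows that $0\le G(u)\le\sum_ju_j^\kappa$.

For $t\ge0$, with $zt$ the coordinatewise product,
$$\alpha\sum_jw_j(t_j-1)\ \le\ \Phi(zt)-\Phi(z)\ \le\ \frac\alpha p\sum_jw_j(t_j^p-1).\tag{1}$$
The left inequality is convexity of $\Phi$. The right one is Jensen's inequality in each row of $P$.

**Lemma 1.** *Let $z$ maximize $J_u$. Then $w_j=u_jz_j^\alpha$ and $\sum_jw_j=\kappa G(u)$. For every vector $r>0$,*
$$\sum_jw_j\frac{r_j^\kappa-1}{\kappa}\ \le\ G(ur)-G(u)\ \le\ \sum_jw_j\frac{r_j^p-1}{p}.$$
*In particular $G$ is differentiable, with $\partial_jG(u)=w_j/u_j$.*

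*Proof.* The two identities follow from $\nabla J_u(z)=0$. We have $J_{ur}(zt)=\sum_jw_jr_jt_j^\alpha-\Phi(zt)$. Apply (1) and maximize over each $t_j$, using
$$\max_t\left(rt^\alpha-\tfrac\alpha pt^p\right)=\frac{r^\kappa}\kappa,\qquad \max_t\,(rt^\alpha-\alpha t)=\frac{r^p}p .\qquad\square$$

The smoothed program can be solved to high accuracy quickly.

**Lemma 2.** *If $0<u_j\le M^{O(1)}$ and $\xi\ge M^{-O(1)}$, a vector $z>0$ with $J_u(z)\ge G(u)-\xi$ can be found in time $p^{O(1)}$.*

*Proof.* For the current $z$ let $r_j=u_jz_j^\alpha/w_j$. Start from $z_j=u_j^{1/(p-\alpha)}$, where $r_j\le1$. In each step multiply $z_j$ by $t_j=1+\beta_j(r_j-1)$, where
$$\beta_j=\frac1{4p}\ \text{ if } r_j\ge1,\qquad \beta_j=\frac1{16p^4}\ \text{ otherwise}.$$

We claim that $r_j\le1+1/p$ throughout. The new ratio is $r_jt_j^{-1/p}\pi_j/\pi_j'$, and $\pi_j'\ge(1-\frac1{16p^4})^{p-1}\pi_j$. If $r_j<1$, the new ratio is at most
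$$\left(1-\tfrac1{16p^4}\right)^{-p}\le e^{1/(8p^3)}\le1+\tfrac1p .$$
If $r_j\ge1$, then $r_jt_j^{-1/p}$ increases with $r_j$. The new ratio is therefore at most
$$\left(1+\tfrac1p\right)\left(1+\tfrac1{4p^2}\right)^{-1/p}e^{1/(8p^3)}\le1+\tfrac1p .$$
This proves the claim.

The left side of (1) and Taylor's theorem on $[0,1+1/p]$ give
$$G(u)-J_u(z)\le\sum_jw_j\left(\frac{r_j^p}p-r_j+\alpha\right)\le2p\sum_jw_j(r_j-1)^2 .$$
For $|\tau|\le1/p$ we have $(1+\tau)^\alpha\ge1+\alpha\tau-\alpha\tau^2$ and $((1+\tau)^p-1)/p\le\tau+p\tau^2$. By the right side of (1), one step gains at least
$$\alpha\sum_jw_j\beta_j(1-2p\beta_j)(r_j-1)^2\ \ge\ \frac1{64p^4}\sum_jw_j(r_j-1)^2 .$$
Each step thus closes at least a fraction $1/(128p^5)$ of the gap. The initial gap is at most $2p\sum_i(Pz)_i^p\le M^{O(p)}$, and a step takes time $O(\log M)$. $\square$

## 4 Searching with an Ellipsoid

This section proves Theorem 2. Let $a_1,\dots,a_n$ be the columns of $E$. We may assume that they are nonzero, since the other variables can be set to $0$. Let $a_{n+1},\dots,a_{n+k}$ be the standard basis of $\mathbb R^k$.

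Lagrangian relaxation gives variable $j$ the profit $\max(a_j^T\lambda,0)$. We smooth this profit with
$$\psi(s)=\begin{cases}s+\dfrac2{s+2},& s\ge0,\\[2mm] \left(1-\dfrac s{2p}\right)^{-p},& s\le0,\end{cases}\qquad\qquad \chi(s)=\psi(s)-s\psi'(s).$$
The function $\psi$ is convex and has a Lipschitz derivative. It satisfies $\max(s,0)<\psi\le1+|s|$ and $0<\psi'<1$. Also $0<\chi\le1$ and $\chi'=-s\psi''$.

**Lemma 3.** *We have $\psi'^2\le\psi\chi$ and $\chi\le2p\psi$, and for $s\ne0$ also $(1+s^2)\psi''\le2p\chi$. If $s\ge-2p$, then $\psi\chi\le32p\,\psi'^2$. If $s<-2p$, then $\chi\le2p\,2^{-p}$.*

*Proof.* For $s\ge0$ put $\nu=s+2$. Then
$$\psi\in[\nu/2,\nu],\qquad\psi'\in[1/2,1],\qquad\psi''=4/\nu^3,\qquad\chi\in[2/\nu,4/\nu].$$
For $s<0$ put $\nu=1+|s|/(2p)$. Then $|s|/\nu\le2p$ and
$$\psi=\nu^{-p},\qquad\psi'=\frac\psi{2\nu},\qquad\psi''\le\frac\psi{2\nu^2},\qquad\chi=\psi\left(1+\frac{|s|}{2\nu}\right).$$
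Each claim follows by substitution. $\square$

A *point* is a pair $\zeta=(\lambda,S)$, where $\lambda\in\mathbb R^k$ and $S$ is an upper triangular $k\times k$ matrix with positive diagonal. Define
$$\sigma_j=|Sa_j|,\qquad s_j=a_j^T\lambda/\sigma_j,\qquad b_j=Sa_j/\sigma_j,$$
and put $u_j=\sigma_j\psi(s_j)$ for $j\le n$. With $\eta=M^{-12}$, the potential is
$$F_\mu(\zeta)=H(\zeta)-\mu\ln\det S,\qquad H(\zeta)=G(u)-g^T\lambda+\frac\eta2\left(|\lambda|^2+\|S\|_F^2\right).$$
We use it only for $\frac1{8k}\le\mu\le M^{60}$.

The function $\sigma\psi(t/\sigma)$ is jointly convex in $(t,\sigma)$, with partial derivatives $\psi'$ and $\chi>0$. Hence each $u_j$ is convex in $\zeta$, and $F_\mu$ is strictly convex. It tends to infinity at the boundary of the domain and at infinity, so it has a unique minimizer $\zeta_\mu$.

A displacement from $(\lambda,S)$ can be written uniquely as $\Delta=(S^Td,XS)$ with $X$ upper triangular. Its *local norm* is given by $\|\Delta\|^2=|d|^2+\|X\|_F^2$. If two points are at local distance at most $1/2$, their local norms differ by a factor of at most $2$. Distances from $\zeta_\mu$ are measured in its own local norm unless stated otherwise.

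**Lemma 4.**

*(a) If $F_\mu(\zeta)\le F_\mu(\zeta_\mu)+\mu$, then $H(\zeta)\le4\mu k$.*

*(b) At $\zeta_\mu$, let $w$ be as in Lemma 1 and let $h_j=\chi(s_j)/\psi(s_j)$. Put $\tau_j=w_jh_j/\mu$ for $j\le n$ and $\tau_j=\eta\sigma_j^2/\mu$ for $j>n$. Then $\sum_j\tau_jb_jb_j^T=I$.*

*(c) At $\zeta_\mu$, the numbers $|\lambda|$, $\|S\|_F$ and $\|S^{-1}\|$ are at most $M^{O(1)}$. The indices $j\le n$ with $s_j<-2p$ satisfy $\sum\tau_j\le1/2$.*

*Proof.* (a) We have $G(u/2)\le G(u)/2$, so $H(\zeta/2)\le H(\zeta)/2$. The inequality $F_\mu(\zeta)\le F_\mu(\zeta/2)+\mu$ now gives $H(\zeta)/2\le\mu(k\ln2+1)$.

(b) The derivative of $F_\mu$ in the direction $(0,XS)$ is
$$\mu\Big(\sum_j\tau_jb_j^TXb_j-\operatorname{tr}X\Big).$$
It vanishes for every upper triangular $X$, and $\sum_j\tau_jb_jb_j^T$ is symmetric.

(c) By (a) and $G\ge0$, the numbers $|\lambda|$, $\|S\|_F$ and $G(u)$ are at most $M^{O(1)}$. So is each $\sigma_j$. So is each coordinate of the maximizer $z$, because $z_j^p\le w_j\le\kappa G(u)$.

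For $j\le n$ we have $\tau_j=z_j^\alpha\sigma_j\chi(s_j)/\mu$. If $s_j<-2p$, this is at most $M^{O(1)}2^{-p}$. For large $c_0$ these weights sum to at most $1/2$.

Finally, $\tau_j/\sigma_j\le M^{O(1)}$ for every $j$. For a unit vector $v$, part (b) gives
$$1=\sum_j\tau_j(b_j^Tv)^2\le\sum_j\tau_j|b_j^Tv|=\sum_j\frac{\tau_j}{\sigma_j}|a_j^TS^Tv|\le M^{O(1)}|S^Tv| .\qquad\square$$

The next lemma is the main estimate. Put $\Lambda=10^4p^2$.

**Lemma 5.** *For a displacement $\Delta$ from $\zeta_\mu$ with $\|\Delta\|\le1/\Lambda$, the quantity $D=(F_\mu(\zeta_\mu+\Delta)-F_\mu(\zeta_\mu))/\mu$ satisfies*
$$\|\Delta\|^2/\Lambda\ \le\ D\ \le\ \Lambda\|\Delta\|^2 .$$

*Proof.* Put
$$A_j=b_j^Td,\qquad v_j=Xb_j,\qquad B_j=b_j^Tv_j,\qquad\omega_j^2=A_j^2+|v_j|^2\le\|\Delta\|^2 .$$
By Lemma 4(b), $\sum_j\tau_jA_j^2=|d|^2$ and $\sum_j\tau_j|v_j|^2=\|X\|_F^2$. The displacement adds $\sigma_jA_j$ to $a_j^T\lambda$ and multiplies $\sigma_j$ by $|b_j+v_j|$.

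*One coordinate.* Fix $j\le n$ and drop the index. Let $r$ be the ratio of the new value of $u$ to the old one. Write $r-1=\ell+R$, where $\ell=(\psi'A+\chi B)/\psi$ is the linear term. We claim that
$$\tfrac13h\,(|v|^2-B^2)\ \le\ R\ \le\ 5p\,h\,\omega^2 .\tag{2}$$

By convexity of $\sigma\psi(t/\sigma)$,
$$R\ge h\,(|b+v|-1-B)=h\,\frac{|v|^2-B^2}{|b+v|+1+B}.$$
The denominator is at most $3$, which gives the left inequality.

For the right inequality, scale so that initially $\sigma=1$, and traverse the displacement in unit time. Along the way $\sigma\ge1/2$, $|\dot\sigma|\le|v|$ and $\ddot\sigma\le|v|^2/\sigma$. Also $\sigma|\dot s|=|A-s\dot\sigma|\le\omega\sqrt{1+s^2}$.

By Lemma 3, $\ln\chi$ changes at rate at most $4p\omega\le1/2$. So $\chi$ stays below twice its initial value $\chi_0$. Almost everywhere,
$$\ddot u=\sigma\psi''\dot s^2+\chi\ddot\sigma\le2(2p+1)\chi\,\omega^2\le10p\,\chi_0\,\omega^2 .$$
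Integrating twice proves (2).

Lemma 3 and (2) now give
$$\ell^2\le3p\,h\omega^2,\qquad R^2\le50p^3\|\Delta\|^2h\omega^2,\qquad (r-1)^2\le8p\,h\omega^2\le p^{-2}.\tag{3}$$

*Summing the coordinates.* The linear terms of $F_\mu$ cancel at its minimizer. Hence
$$D=\frac{G(ur)-G(u)-\sum_{j\le n}w_j\ell_j}{\mu}+\frac12\sum_{j>n}\tau_j\omega_j^2+\sum_i\big(X_{ii}-\ln(1+X_{ii})\big).$$
Each term of the last sum lies between $X_{ii}^2/3$ and $X_{ii}^2$. Since $|r_j-1|\le1/p$, Lemma 1 and Taylor's theorem place the first term between
$$\sum_{j\le n}\frac{w_j}\mu\left(R_j+\frac{(r_j-1)^2}{8p}\right)\quad\text{and}\quad\sum_{j\le n}\frac{w_j}\mu\left(R_j+p(r_j-1)^2\right).$$
By (2) and (3), $D\le(8p^2+5p+2)\|\Delta\|^2$. This proves the upper bound.

For the lower bound we have $D\ge T_1+T_2+T_3$, with the non-negative terms
$$T_1=\frac13\sum_j\tau_j(|v_j|^2-B_j^2)+\frac13\sum_iX_{ii}^2,$$
$$T_2=\frac1{8p}\sum_{j\le n}\frac{w_j}\mu(r_j-1)^2,\qquad T_3=\frac12\sum_{j>n}\tau_jA_j^2 .$$

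*Bounding $X$.* Let $Y=(X+X^T)/2$. Then $B_j^2\le|Yb_j|^2$, so
$$\sum_j\tau_j(|v_j|^2-B_j^2)\ge\|X\|_F^2-\|Y\|_F^2=\frac12\sum_{i<l}X_{il}^2 .$$
Therefore $\|X\|_F^2\le6T_1\le6D$.

*Bounding $d$.* We split $|d|^2=\sum_j\tau_jA_j^2$ into three parts. The indices $j>n$ contribute at most $2D$. The indices $j\le n$ with $s_j<-2p$ contribute at most $|d|^2/2$, by Lemma 4(c).

For the remaining indices, $h\le32p(\psi'/\psi)^2$ and $(\psi'/\psi)A=(r-1)-hB-R$. With (3) this gives
$$\tau_jA_j^2\le96p\left(\frac{w_j}\mu(r_j-1)^2+2p\,\tau_j|v_j|^2+50p^3\|\Delta\|^2\tau_j\omega_j^2\right).$$
These terms sum to at most $1920p^2D+4800p^4\|\Delta\|^4$. Altogether,
$$\|\Delta\|^2\le(3840p^2+10)D+9600p^4\|\Delta\|^4 .$$
The last term is at most $\|\Delta\|^2/2$, so $\|\Delta\|^2\le\Lambda D$. $\square$

**Lemma 6.** *Suppose a point within distance $1/(20\Lambda)$ of $\zeta_\mu$ is given, and let $c$ be a constant. In time $p^{O(1)}$ one can find a point $\zeta$ within distance $M^{-c}$ of $\zeta_\mu$ and a vector $z>0$ such that, at $\zeta$,*
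$$J_u(z)\ge G(u)-1\quad\text{and}\quad|Ex-g+\eta\lambda|\le M^{-c},\qquad\text{where } x_j=z_j^\alpha\psi'(s_j).$$

*Proof.* Work throughout with the local norm and inner product of the given point. Let $f=(F_\mu-F_\mu(\zeta_\mu))/\mu$. By Lemma 5,
$$\frac{\|\zeta-\zeta_\mu\|^2}{4\Lambda}\le f(\zeta)\le4\Lambda\|\zeta-\zeta_\mu\|^2\qquad\text{when }\|\zeta-\zeta_\mu\|\le\frac1{2\Lambda}.$$

We maintain a bound $\rho\ge\|\zeta-\zeta_\mu\|$, initially $\rho=1/(10\Lambda)$. Put $\xi=\rho^2/(16\Lambda)$. Use Lemma 2 to compute $z$ with error at most $\min(1,\mu\xi)$. It applies because $u_j\le M^{O(1)}$ by Lemma 4(c).

Replacing $G(u)$ by $J_u(z)$ in $f$, with this $z$ fixed, gives a differentiable convex minorant of $f$. Its gradient $\nabla$ at $\zeta$ satisfies
$$f(\zeta')\ge f(\zeta)+\langle\nabla,\zeta'-\zeta\rangle-\xi\qquad\text{for all points }\zeta'.$$
Taking $\zeta'$ at distance $\rho$ from $\zeta$ in the direction of $\nabla$ gives $\|\nabla\|\le17\Lambda\rho$. Taking $\zeta'=\zeta_\mu$ gives
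$$\langle\nabla,\zeta-\zeta_\mu\rangle\ge\frac{\|\zeta-\zeta_\mu\|^2}{4\Lambda}-\xi .$$
With $\beta=1/(2400\Lambda^3)$, it follows that
$$\|\zeta-\beta\nabla-\zeta_\mu\|^2\le\left(1-\frac\beta{2\Lambda}+\frac\beta{8\Lambda}+289\beta^2\Lambda^2\right)\rho^2\le\left(1-\frac\beta{4\Lambda}\right)\rho^2 .$$
So $O(\Lambda^4\log M)$ gradient steps bring $\rho$ below any fixed negative power of $M$. Apart from the call to Lemma 2, a step needs only matrix products and coordinatewise operations.

The ordinary $\lambda$-gradient of the minorant is $(Ex-g+\eta\lambda)/\mu$. By Lemma 4(c), the bound $\|\nabla\|\le17\Lambda\rho$ implies $|Ex-g+\eta\lambda|\le M^{O(1)}\rho$. $\square$

**Proof of Theorem 2.** Let $\rho=1/(100\Lambda)$.

*Start.* Put $K=M^{36}$, $\mu=\eta K^2=M^{60}$ and $\zeta^0=(0,KI)$. The sum of the quadratic and log-determinant terms of $F_\mu$ is minimized at $\zeta^0$. On the local sphere of radius $\rho$ around $\zeta^0$, this sum is larger by at least $\mu\rho^2/2$.

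On and inside that sphere, $u_j\le3\sqrt kK$. Hence
$$|G(u)-g^T\lambda|\le M^3K^{4/3}<\mu\rho^2/4 .$$
So $F_\mu$ is larger on the sphere than at its centre. By convexity $\zeta_\mu$ lies inside the sphere, and Lemma 6 applies to $\zeta^0$.

*Path.* Let $\mu'=(1-\theta)\mu$ with $\theta=1/(300\Lambda^2\sqrt k)$. Then $F_{\mu'}=F_\mu+\theta\mu\ln\det S$. On the sphere of radius $\rho$ around $\zeta_\mu$, the value of $\ln\det S$ changes by at most $2\sum_i|X_{ii}|\le2\sqrt k\rho$.

By Lemma 5, $F_{\mu'}$ on this sphere exceeds $F_{\mu'}(\zeta_\mu)$ by at least
$$\mu\left(\rho^2/\Lambda-2\theta\sqrt k\rho\right)>0 .$$
So $\zeta_{\mu'}$ lies inside the sphere. The output of Lemma 6 for $\mu$, with $c$ large, is therefore a valid input for $\mu'$.

We stop at the first $\mu\le1/(4k)$, after $O(\sqrt k\,\Lambda^2\log M)$ phases. By Lemmas 5 and 4(a), the final point has $H\le1$. Thus
$$G(u)+\frac\eta2|\lambda|^2\le g^T\lambda+1.\tag{4}$$

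*Case $g^T\lambda\le M^7$.* We output the vector $x$ of Lemma 6. By (4), $|\eta\lambda|\le2M^{-5/2}$, so $|Ex-g|\le\gamma$.

Since $J_u(z)\ge-1$, we have $G(u)\ge J_u(z/2)\ge\Phi(z)/4-1/2$. With (4) this gives $\sum_i(Pz)_i^p\le M^{10}$. Distinguishing whether $z_j\ge M^{-4}$ shows that $x_j\le z_j^\alpha\le M^{4/p}z_j+M^{-2}$. Hence
$$(Px)_i\le M^{14/p}+1/M\le1+\varepsilon .$$

*Case $g^T\lambda>M^7$.* Let $V=\max\{u^Tx:Px\le\mathbf 1,\ x\ge0\}$, attained at $\bar x\le\mathbf 1$. Evaluating $J_u$ at $M^{2/p}\bar x$ gives $G(u)\ge M^{1/p}V-M^3$. By (4),
$$\left(1+\tfrac3p\right)V\le M^{1/p}V\le g^T\lambda+2M^3\le\left(1+\tfrac1p\right)g^T\lambda .$$
Therefore $(1+1/p)V<g^T\lambda$.

The covering program dual to $V$ has the same value. A $(1+1/p)$-approximate solution $y$ of it satisfies $P^Ty\ge u\ge E^T\lambda$ and $\mathbf 1^Ty<g^T\lambda$. We output $(\lambda,y)$. $\square$

## 5 Covering Constraints

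As in the Lagrangian Search Method, we move the covering rows into a single objective. A covering row may be heavily oversatisfied, so we limit the credit that it can receive from each variable. The certificates of Theorem 2 tell us how to adjust these limits.

Put $\delta=\varepsilon/4$. We may assume that no row of $C$ is zero. Let $q$ be a probability distribution on the covering rows. For each row $i$, let $\theta_i$ be a strictly positive distribution on its support. For a solution $x^*$ of the ePLP, define the distributions $\theta^*_{ij}=C_{ij}x^*_j/(Cx^*)_i$. Sums over $i,j$ range over the nonzero entries of $C$.

**Lemma 7.** *One call to Theorem 2, on an instance of polynomial size, yields either*

1. *$x\ge0$ with $Px\le(1+\delta)\mathbf 1$, $|Ex-g|\le\gamma$ and $\sum_iq_i\min(1,(Cx)_i)\ge1-3\delta$, or*
2. *numbers $\beta_{ij}\in[0,1]$ such that $\sum_{i,j}q_i\beta_{ij}(\theta^*_{ij}-\theta_{ij})>\delta$ for every solution $x^*$.*

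*Proof.* The function $f_j(t)=\sum_iq_i\min(\theta_{ij},C_{ij}t)$ is concave and piecewise linear on $t\ge0$. Let its pieces have lengths $L_{jl}$ and slopes $c_{jl}$. The last piece is unbounded and has slope $0$.

Substitute $x_j=\sum_lx_{jl}$ in $Px\le\mathbf 1$ and $Ex=g$. Add the packing rows $x_{jl}/L_{jl}\le1$ for the bounded pieces, and the equation
$$\sum_{j,l}c_{jl}x_{jl}=1-\delta .$$
Each bounded piece has $c_{jl}L_{jl}\le1$, so rescaling the variables normalizes this system. Apply Theorem 2 with errors $\delta$ and $\min(\gamma,\delta)$.

Suppose a solution is returned. Then
$$\sum_iq_i\min(1,(Cx)_i)\ge\sum_jf_j(x_j)\ge\sum_{j,l}\frac{c_{jl}x_{jl}}{1+\delta}\ge1-3\delta .$$

Suppose a certificate is returned. Let $y$, $\lambda$ and $\lambda_0$ be its multipliers for $P$, for $E$ and for the new equation. Put $\pi=P^Ty-E^T\lambda$ and $D=\mathbf 1^Ty-g^T\lambda$. The last pieces give $\pi\ge0$, and every solution satisfies $\pi^Tx^*\le D$.

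If $\lambda_0\le0$, then $D<0$. There is then no solution, and item 2 holds vacuously. Otherwise scale so that $\lambda_0=1$. The multiplier of a bounded piece is at least $L_{jl}\max(c_{jl}-\pi_j,0)$, so
$$D+\sum_j\max_{t\ge0}\big(f_j(t)-\pi_jt\big)<1-\delta .\tag{5}$$

Let $t_j$ attain the $j$-th maximum. Set $\beta_{ij}=1$ if $\theta_{ij}<C_{ij}t_j$, and $\beta_{ij}=0$ if $\theta_{ij}>C_{ij}t_j$. By optimality of $t_j$, the ties can be given a common value in $[0,1]$ such that
$$\sum_iq_i(1-\beta_{ij})C_{ij}\le\pi_j,\qquad\text{with equality if } t_j>0 .$$
The $j$-th maximum then equals $\sum_iq_i\beta_{ij}\theta_{ij}$. Since $\theta^*_{ij}\le C_{ij}x^*_j$,
$$1-\sum_{i,j}q_i\beta_{ij}\theta^*_{ij}=\sum_{i,j}q_i(1-\beta_{ij})\theta^*_{ij}\le\pi^Tx^*\le D .$$
Together with (5), this is item 2. $\square$

**Proof of Theorem 1.** Fix $q$ and call Lemma 7 repeatedly. After each outcome of type 2, update every $\theta_i$ by Hedge with gains $\beta_{ij}$.

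After $O(\delta^{-2}\log N)$ such outcomes, each row has average regret at most $\delta$. If a solution $x^*$ existed, the $q$-weighted average regret against $\theta^*$ would exceed $\delta$. So we either reach an outcome of type 1 or correctly report infeasibility.

In an outer loop, update $q$ by Hedge with losses $\min(1,(Cx)_i)$, where $x$ is the outcome of type 1. After $O(\delta^{-2}\log N)$ rounds, every row has average loss at least $1-4\delta$. The average of the outcomes therefore satisfies $Cx\ge(1-\varepsilon)\mathbf 1$. It satisfies the other two guarantees by convexity.

In total there are $O(\varepsilon^{-4}\log^2N)$ calls to Theorem 2, each with $k+1$ equations. $\square$

## 6 Applications

**Inequalities and objectives.** Feasible points of a normalized ePLP lie in $[0,1]^n$. For $c\in[-1,1]^n$ and $|Z|\le n$, the inequality $c^Tx\le Z$ becomes the equation $c^Tx/(2n)+s=Z/(2n)$ with $0\le s\le1$. It therefore counts as one violation. For a feasible ePLP, binary search on $Z$ gives a point with the guarantees of Theorem 1 and with $c^Tx\le\mathrm{OPT}+\gamma$, within the same time bound.

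**Variables with negative coefficients.** Suppose that variables $v\in[0,1]^{k'}$ appear negatively in any number of rows $P_ix-B_iv\le1$, where $B\ge0$. Introduce $\bar v\in[0,1]^{k'}$ and the equations $v+\bar v=\mathbf 1$. The rows become the packing constraints $P_ix+B_i\bar v\le1+B_i\mathbf 1$, and Theorem 1 applies with $k+k'$ violations. The error in row $i$ is at most $(\varepsilon+\gamma)(1+B_i\mathbf 1)$, so it is relative to the shifted right-hand side. With this convention, all three kinds of violation in [6] are covered.

**Assignment and routing.** The relaxations of unrelated machine scheduling and generalized assignment considered in [6] consist of packing and covering rows. Adding $k$ budget, quota or balance constraints of arbitrary sign leaves a relaxation that Theorem 1 approximates in time $\tilde O(\sqrt k)$, for constant $\varepsilon$ and inverse-polynomial $\gamma$.

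The same bound holds for capacitated flows, with or without gains, in a network with $k$ nodes and any number of packing and covering constraints on the arcs. There the normalized conservation equations hold within $\gamma$, while the capacities and side constraints hold within a factor $1\pm\varepsilon$.

## References

1. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.
2. E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14, 2013.
3. Y. K. Cheung, R. Cole, and Y. Tao. Dynamics of distributed updating in Fisher markets. In *ACM EC*, 2018.
4. J. Diakonikolas, M. Fazel, and L. Orecchia. Fair packing and covering on a relative scale. *SIAM Journal on Optimization*, 30, 2020.
5. J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
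6. P. S. Efraimidis and P. G. Spirakis. Positive linear programming extensions: Parallel complexity and applications. In *Euro-Par*, 2000.
7. M. Fazel, Y. T. Lee, S. Padmanabhan, and A. Sidford. Computing Lewis weights to high precision. In *ACM-SIAM SODA*, 2022.
8. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.
9. L. G. Khachiyan and M. J. Todd. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Mathematical Programming*, 61, 1993.
10. Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.
11. M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *ACM STOC*, 1993.
12. M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\varepsilon^{-3})$ time. In *ICALP*, 2016.
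13. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.
14. N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *IEEE FOCS*, 2001.
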